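\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\us}{\underline{s}}
\newcommand{\Dn}{\Delta^{(n)}}
\newcommand{\Ds}{\Delta^{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\begin{document}
\title{Optimal diffusion parameter estimation for\\
partially observed particles with Newtonian interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
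We estimate the diffusion parameter $\nu$ of $N$ Brownian particles with
Newtonian interaction, cut off at distance $N^{-\delta}$, from $K$ trajectories
observed over $M$ steps of length $\Delta t$. For $\delta<1/d$, Huang, Liu and Lu
bounded the error of the quadratic variation estimator by the sampling error plus
$O(\Delta t^{1/2})$. We reduce this term to the sharp order $O(\Delta t)$ and
allow every $\delta$ with $(d-2)\delta<1$. In dimensions two and three we
construct a corrected estimator for which the term disappears. It attains the
minimax rate $(KM)^{-1/2}$ for all $K\le N$, with no relation between $K$ and
$\Delta t$, and the minimax constant when $\Delta t\to0$ and $K/N\to0$. For
repulsion, the $O(\Delta t)$ bound is extended to the system without cut-off.
\end{abstract}
{\small{\bf Keywords:} Keller--Segel particle system, partial observation, bias
correction, minimax risk, time reversal, Girsanov transform.}

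\section{Introduction}

A tracking experiment records the positions of some members of a large population
at discrete times. Their displacements mix two effects: random motion, and the
forces exerted by the other members, most of which are not seen. Separating the
two is a basic step in calibrating agent-based models of chemotaxis, swarming and
charged particles. This paper determines how accurately the strength of the
random motion can be recovered when the force is Newtonian.

We work with the model of Huang, Liu and Lu \cite{HLL}. For $d\ge2$ let
\[
F(x)=\chi\frac{C_*x}{|x|^d},\qquad C_*=\frac{\Gamma(d/2)}{2\pi^{d/2}},
\]
where $\chi=1$ means repulsion and $\chi=-1$ attraction. Fix a radial function
$0\le\psi\in C_0^\infty(\RR^d)$ of integral one, and put $\eps=N^{-\delta}$,
$\psi_\eps=\eps^{-d}\psi(\cdot/\eps)$ and $F^N=F*\psi_\eps$. The particles solve
\begin{equation}\label{sys}
dX_i^t=b_i^t\,dt+\sqrt{2\nu}\,dB_i^t,\qquad
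b_i^t=\frac1{N-1}\sum_{j\ne i}F^N(X_i^t-X_j^t),\qquad i=1,\dots,N.
\end{equation}
Here the $B_i$ are independent Brownian motions, and the $X_i^0$ are i.i.d.\ with
density $\rho_0$ and independent of them. The associated aggregation equation is
\begin{equation}\label{pde}
\partial_t\rho=\nu\Delta\rho-\nabla\cdot(\rho v),\qquad v_t=F^N*\rho_t .
\end{equation}
The kernel is known, while $\nu$ and $\rho_0$ are not. We observe
$X_i^{(n)}=X_i^{t_n}$ for $i\le K$ and $t_n=n\Delta t$, $0\le n\le M=T/\Delta t$.
The estimator of \cite{HLL} is
\[
\widehat\nu=\frac1{2dKT}\sum_{i=1}^K\Psi(X_i),\qquad
\Psi(X):=\sum_{n=0}^{M-1}|X^{t_{n+1}}-X^{t_n}|^2 .
\]
Suppose that the equation with the unregularized kernel has a bounded solution on
$[0,T]$, that $\delta<1/d$, and that $N$ is large. Then
\cite[Theorem 1.1]{HLL} states that, for $\gamma\in(0,1)$,
\begin{equation}\label{old}
\PP\Big(|\widehat\nu-\nu|\le C_\alpha\nu^{\frac12}\Delta t^{\frac12}
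\big(1+\nu^{\frac12}N^{-\delta}\log N\big)+\gamma\nu\Big)
\ge1-N^{-\alpha}-2e^{-\frac{dKM\gamma^2}8}.
\end{equation}
The sampling error $\gamma\nu$ has order $(KM)^{-1/2}=(\Delta t/KT)^{1/2}$. The
first term is $\sqrt K$ times larger, so the order of the bound does not improve
when more particles are tracked.

To our knowledge, \eqref{old} is the best bound available for this model. Later
work has gone in other directions. For regular coefficients and $K=N$, Amorino,
Heidari, Pilipauskait\.e and Podolskij \cite{AHPP} proved asymptotic normality of
a contrast estimator under the condition $N\Delta t\to0$. Estimation from a few
particles has been studied for smooth interactions and long observation times
\cite{PZ,SKP}, and a computational method for the diffusivity is given in
\cite{LG}. Amorino, Ma{\l}ecki and Shevchenko \cite{AMS} treat a singular
repulsion on the line. They observe all particles and estimate the interaction
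strength, the noise being known.

Fix $T,R>0$ and $0<\nu_-<\nu_+$. Our parameter set is
\[
\Theta_N=\Big\{(\nu,\rho_0):\ \nu_-\le\nu\le\nu_+,\ \text{the solution of
\eqref{pde} satisfies }\sup_{t\le T}\norm{\rho_t}_\infty\le R\Big\}.
\]
By Lemma \ref{lem:pde}, every pair covered by \eqref{old} belongs to such a set
for large $N$, with $R$ independent of $N$. Unless stated otherwise, constants
depend only on $d,\psi,\delta,T,R,\nu_\pm$. The first result concerns the same
estimator and the same probability as \eqref{old}.

\begin{thm}\label{thm1}
Let $d\ge2$, $\chi=\pm1$, $\delta>0$ and $(d-2)\delta<1$. There is a constant
$C$, and for each $\alpha>0$ an integer $N_0$, such that
\begin{equation}\label{main1}
\PP\big(|\widehat\nu-\nu|\le C\Delta t+\gamma\nu\big)
\ge1-N^{-\alpha}-2e^{-\frac{dKM\gamma^2}8}
\end{equation}
for all $N\ge N_0$, $(\nu,\rho_0)\in\Theta_N$, $1\le K\le N$, $M\ge1$ and
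$\gamma\in(0,1)$.
\end{thm}

Thus $\widehat\nu$ has error $O((KM)^{-1/2})$ as long as $K\Delta t$ is bounded.
It can go no further in general, because it has a bias of order $\Delta t$
(Proposition \ref{prop:bias}). We remove the bias by indirect inference, in the
sense of \cite{GMR}. Let $\mu^K=\frac1K\sum_{i\le K}\delta_{X_i^0}$, and let
$\Pi$ be the projection onto the ball $\{|x|\le R+C_*\}$. Given the data and a
trial value $\theta$, solve the McKean--Vlasov equation
\begin{equation}\label{trial}
dZ^t=\Pi\big(F^N*\rho_t'(Z^t)\big)\,dt+\sqrt{2\theta}\,dB^t,\qquad
\rho'_t=\mathrm{Law}(Z^t),\quad\rho_0'=\mu^K .
\end{equation}
Write $\EE_0$ for expectation in this auxiliary equation, with the data held
fixed, and set $\Phi(\theta)=\EE_0\Psi(Z)/(2dT)$. The coefficients are Lipschitz,
so $\Phi$ is continuous in $\theta$ and in the data. Define
\begin{equation}\label{est2}
\widetilde\nu:=\text{the smallest minimizer of }|\Phi(\theta)-\widehat\nu|
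\text{ over }\theta\in[\nu_-/2,\,2\nu_+].
\end{equation}
This estimator uses neither $\rho_0$ nor the unobserved particles.

\begin{thm}\label{thm2}
Let $d\in\{2,3\}$, $\chi=\pm1$, $\delta>0$ and $(d-2)\delta<1$. There are
$c,C,h_0>0$ and $N_0$ such that, for $N\ge N_0$, $\Delta t\le h_0$ and
$1\le K\le N$,
\begin{equation}\label{main2}
\frac c{\sqrt{KM}}\le\inf_{\check\nu}\sup_{\Theta_N}
\EE\Big|\frac{\check\nu}\nu-1\Big|
\le\sup_{\Theta_N}\EE\Big|\frac{\widetilde\nu}\nu-1\Big|\le\frac C{\sqrt{KM}},
\end{equation}
where the infimum is over all measurable functions of the observations. If
$\Delta t\to0$ and $K/N\to0$, both risks in \eqref{main2} equal
$(2+o(1))/\sqrt{\pi dKM}$, and along any sequence of parameters in $\Theta_N$,
\[
\sqrt{dKM/2}\;\big(\widetilde\nu/\nu-1\big)\longrightarrow\mathcal N(0,1)
\quad\text{in law}.
\]
\end{thm}

The limiting variance is the Cram\'er--Rao bound for $K$ free Brownian particles.
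In this sense the singular force, the hidden particles and the unknown initial
density cost nothing, however large $K\Delta t$ is. The lower bound in
\eqref{main2} is a worst case over $\Theta_N$, and comes from dilute initial
data. In the plane both theorems allow every $\delta>0$, and for $d=3$ they allow
$\delta<1$ in place of $\delta<1/3$. We do not prove that the condition
$(d-2)\delta<1$ is necessary for attraction, and we do not track the constants as
$\nu_-\to0$.

Both proofs use the intermediate estimator of \cite{HLL},
\[
\nu_{K,N}:=\frac{\nu}{dKT}\sum_{i=1}^K\Psi(B_i),\qquad
dKM\,\frac{\nu_{K,N}}{\nu}\sim\chi^2(dKM).
\]
Write $h=\Delta t$, $\sigma=\sqrt{2\nu}$ and $\us=h\lfloor s/h\rfloor$. For a
path $X$ put $\Dn X=X^{t_{n+1}}-X^{t_n}$ and $\Ds X=X^s-X^{\us}$. It\^o's formula
on each observation interval gives
\begin{equation}\label{split}
\begin{gathered}
\widehat\nu-\nu_{K,N}=\frac1{2dKT}\sum_{i=1}^K\cR_i,\qquad
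\cR_i=2S_i+2\sigma\cM_i,\\
S_i=\int_0^Tb_i^s\cdot\Ds X_i\,ds,\qquad
\cM_i=\int_0^T\Big(\int_{\us}^sb_i^r\,dr\Big)\cdot dB_i^s .
\end{gathered}
\end{equation}
The Cauchy--Schwarz inequality bounds $S_i$ only by $O(h^{1/2})$. In reversed
time, however, $S_i$ is a stochastic integral with an integrand of order $h$.
This yields Theorem \ref{thm1} once $\int|b_i^s|^2ds$ is controlled, and no
derivative of the force is needed. For Theorem \ref{thm2} we also show that
$\Psi(X_i)$ is within $O(\sqrt{h/N})$ of its mean-field counterpart, and that
$\Phi$ reproduces the bias of the latter.

Several tools are borrowed. The semigroup analysis of a mollified empirical
measure, and the truncation of the velocity in \eqref{trial}, follow Olivera,
Richard and Toma\v sevi\'c \cite{ORT}. Stopping when the local density becomes
large, combined with the classical symmetrization of the force, appears at a
fixed scale in Li and Liu \cite{LL}. The partial Girsanov transform is due to
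Jabir, Talay and Toma\v sevi\'c \cite{JTT}; see also \cite{HRZ}. The
forward--backward martingale decomposition is that of Lyons and Zheng \cite{LZ}.

Section \ref{sec2} contains the estimates on the particle system. Section
\ref{sec3} proves the two theorems and the lower bound on the bias. Section
\ref{sec4} removes the cut-off in the repulsive case.

\section{Local density bound and estimates on interaction}\label{sec2}

In Sections \ref{sec2} and \ref{sec3} we assume that $(d-2)\delta<1$,
$(\nu,\rho_0)\in\Theta_N$ and $N$ is large. The mean-field trajectories
\begin{equation}\label{mf}
dY_i^t=v_t(Y_i^t)\,dt+\sigma\,dB_i^t,\qquad Y_i^0=X_i^0,
\end{equation}
are independent, and $Y_i^t$ has density $\rho_t$. Let $\mu_t$ and $\bar\mu_t$ be
the empirical measures of $(X_i^t)_{i\le N}$ and $(Y_i^t)_{i\le N}$.

\subsection{Preliminaries}

\textbf{Notations:} We write $\norm\cdot_q$ for the norm of $L^q(\RR^d)$,
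$[\cdot]_{1/2}$ for the H\"older seminorm of order $1/2$, and
$\EE[\xi;A]=\EE[\xi\one_A]$. The semigroup $P_s=e^{\nu s\Delta}$ has kernel
$g_s$.

By Newton's theorem, $F^N=F$ outside a ball of radius $C\eps$. Also $F^N$ is odd,
$|F^N(x)|\le C(|x|+\eps)^{1-d}$ and $\norm{F^N-F}_1\le C\eps$. The classical
estimates for the Newtonian potential (see \cite[Chapter 4]{GT}) give, uniformly
in $N$,
\begin{equation}\label{pot}
\begin{gathered}
\norm{F^N*f}_\infty\le\norm f_\infty+C_*\norm f_1,\qquad
\norm{F^N*f}_\infty\le C(\norm f_\infty+\norm f_{3/2}),\\
[F^N*f]_{1/2}\le C(\norm f_1+\norm f_\infty),\\
\norm{\nabla F^N*f}_\infty+[\nabla F^N*f]_{1/2}
\le C(\norm f_1+\norm f_\infty+[f]_{1/2}).
\end{gathered}
\end{equation}
Since $\Delta F^N=\chi\nabla\psi_\eps$, the kernel splits into scales as
\begin{equation}\label{scales}
P_aF^N-P_{a'}F^N=\nabla H_{a,a'},\qquad
H_{a,a'}:=-\chi\nu\int_a^{a'}g_s*\psi_\eps\,ds,\qquad0\le a<a'.
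\end{equation}
Each $H_{a,a'}$ is smooth and radial, so $\nabla H_{a,a'}(0)=0$.

We use three more standard facts. The singular Gronwall lemma
\cite[Lemma 7.1.1]{Henry} says that if $y,f\ge0$ are integrable on $[0,T]$ and
$y_t\le f_t+C\int_0^t(t-s)^{-1/2}y_s\,ds$, then
$y_t\le f_t+C'\int_0^t(t-s)^{-1/2}f_s\,ds$. A continuous local martingale
starting from zero satisfies
\begin{equation}\label{expm}
\EE e^{\cM_T}\le\big(\EE e^{2\langle\cM\rangle_T}\big)^{1/2}.
\end{equation}
Finally, if $\pi_k$ is the empirical measure of $k$ independent samples from
$\pi$, the Marcinkiewicz--Zygmund inequality and Fubini's theorem give
\begin{equation}\label{iid}
\EE\norm{f*(\pi_k-\pi)}_q^q\le C_qk^{-q/2}\norm f_q^q,\qquad2\le q<\infty.
\end{equation}

\begin{lem}\label{lem:pde}
Let $\nu\in[\nu_-,\nu_+]$ and let $\rho_0$ be a probability density.
\begin{enumerate}[(i)]
\item Suppose that \eqref{pde} with $F$ in place of $F^N$ has a mild solution
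$\bar\rho$ on $[0,T]$ consisting of probability densities bounded by $R-1$. Then
$(\nu,\rho_0)\in\Theta_N$ for large $N$.
\item If $\norm{\rho_0}_\infty\le R/(1+RT)$, or if $\chi=1$ and
$\norm{\rho_0}_\infty\le R$, then $(\nu,\rho_0)\in\Theta_N$ for all $N$.
\item If $(\nu,\rho_0)\in\Theta_N$, then $\norm{v_t}_\infty\le R+C_*$ and
$\norm{\nabla v_t}_\infty+[\nabla v_t]_{1/2}\le Ct^{-1/4}$ on $(0,T]$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Put $w=\rho-\bar\rho$ and $y_t=\norm{w_t}_1+\norm{w_t}_\infty$. The difference
of the fluxes is $wv+\bar\rho\,F^N*w+\bar\rho\,(F^N-F)*\bar\rho$. By Duhamel's
formula $y$ is continuous, and $y_t\le C\int_0^t(t-s)^{-1/2}(y_s+\eps)\,ds$ as
long as $y\le1$. Hence $y\le C\eps<1$ on $[0,T]$.

(ii) Apply the maximum principle to
$\partial_t\rho+v\cdot\nabla\rho=\nu\Delta\rho-\chi\rho\,(\psi_\eps*\rho)$. It
gives $\norm{\rho_t}_\infty\le\norm{\rho_0}_\infty/(1-t\norm{\rho_0}_\infty)$,
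and $\norm{\rho_t}_\infty\le\norm{\rho_0}_\infty$ if $\chi=1$.

(iii) The first bound follows from \eqref{pot}. Duhamel's formula then gives
$[\rho_t]_{1/2}\le Ct^{-1/4}+C\int_0^t(t-s)^{-3/4}ds$, and we apply \eqref{pot}
again.
\end{proof}

Fix $\kappa\in(0,1/4]$ so small that $m:=d-2+2\kappa$ satisfies
$\delta m\le1-\kappa$, and define $\ell$ by
\begin{equation}\label{ell}
\ell^{d/2}=N^{\kappa-1},\qquad\text{so that}\qquad\ell^{d/2}\le\eps^m.
\end{equation}
The length $\sqrt\ell$ is slightly larger than the typical distance between
neighboring particles. The cut-off $\eps$ may be far smaller.

\begin{defn}
A nonnegative measure $\mu$ of mass at most one is \emph{admissible} if
$\norm{P_\ell\mu}_\infty\le R+2$. We put
$\tau=\inf\{t:\norm{P_\ell\mu_t}_\infty\ge R+2\}$, and define $\bar\tau$ in the
same way from $\bar\mu_t$.
\end{defn}

\begin{lem}\label{lem:adm}
Let $\mu$ be admissible, $x\in\RR^d$ and $r\ge\eps$. Then
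\begin{gather}
\int(|x-y|+r)^{-a}\mu(dy)\le
\begin{cases}C_a,&0<a<m,\\ C_ar^{m-a},&a>m,\end{cases}\label{morrey}\\
\int|x-y|\,|\nabla H_{0,\ell}(x-y)|\,\mu(dy)\le C\ell^\kappa.\label{near}
\end{gather}
\end{lem}
\begin{proof}
A ball of radius $r$ has mass at most $\min\{1,C(r+\sqrt\ell)^d\}$. By
\eqref{ell} this is at most $Cr^m$ for $r\ge\eps$. Summing over dyadic annuli
gives \eqref{morrey}. Since $g_s(x)\le Cs^{1/2}(|x|+\sqrt s)^{-d-1}$, it follows
that $\norm{P_s\mu}_\infty\le Cs^{\kappa-1}$ for $s\ge\eps^2$. Moreover
$|x|\,|\nabla(g_s*\psi_\eps)(x)|\le Cg_{3(s+\eps^2)}(x)$, as one sees by putting
the derivative on $g_s$ if $s\ge\eps^2$ and on $\psi_\eps$ otherwise. So the left
side of \eqref{near} is at most $C\int_0^\ell(s+\eps^2)^{\kappa-1}ds$.
\end{proof}

\subsection{Local density bound for the particle system}

\begin{proposition}[Local density]\label{prop:tau}
For every $\alpha>0$ and $N\ge N_0(\alpha)$,
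\[
\PP(\tau\le T)+\PP(\bar\tau\le T)\le N^{-\alpha}.
\]
\end{proposition}
\begin{proof}
Put $w_t=P_\ell(\mu_t-\rho_t)$ and define $z$ by
\begin{equation}\label{mild}
w_t=z_t-\int_0^t\nabla\cdot P_{\ell+t-s}
\Big(\tfrac N{N-1}(F^N*\mu_s)\mu_s-v_s\rho_s\Big)ds .
\end{equation}
By It\^o's formula, for each $(t,x)$ almost surely,
\begin{equation}\label{noise}
z_t(x)=P_{\ell+t}(\mu_0-\rho_0)(x)
-\frac\sigma N\sum_{i=1}^N\int_0^t\nabla g_{\ell+t-s}(x-X_i^s)\cdot dB_i^s .
\end{equation}

\emph{Step 1: the noise.} Let $q\ge2$. The first term in \eqref{noise} is a
centered average of i.i.d.\ variables with values in $[0,CN^{1-\kappa}]$ and mean
$P_{\ell+t}\rho_0(x)\le R$. By Rosenthal's inequality its $q$-th absolute moment
is at most $C_qN^{-\kappa q/2}P_{\ell+t}\rho_0(x)$. Since
$|\nabla g_a|^2\le Ca^{-1-d/2}g_a$, the second term, stopped at $\tau$, has
bracket at most
\[
\frac CN\int_0^{t\wedge\tau}(\ell+t-s)^{-1-d/2}P_{\ell+t-s}\mu_s(x)\,ds .
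\]
This is at most $CN^{-\kappa}$ both in $L^1(dx)$ and in $L^\infty(dx)$. The
Burkholder--Davis--Gundy (BDG) inequality yields
\begin{equation}\label{zq}
\EE\norm{z_0}_q^q+\EE\int_0^{\tau\wedge T}\norm{z_t}_q^q\,dt\le C_qN^{-\kappa q/2}.
\end{equation}
Outside an event of probability $C_qN^{1-q}$, all the $B_i$ have $1/3$-H\"older
seminorm at most $N$ on $[0,T]$. The drifts and $\ell^{-1}$ are bounded by powers
of $N$. So by \eqref{mild}, $z$ and $P_\ell\mu$ are then $1/3$-H\"older in
$(t,x)$ with constant $N^C$.

If $\norm{z_0}_\infty>N^{-\kappa/4}$, then $|z_0|>\frac12N^{-\kappa/4}$ on a set
of measure $N^{-C}$. Otherwise $\norm{P_\ell\mu_0}_\infty\le R+1$, and so
$\tau\ge N^{-C}$. In that case a value $|z_t(x)|>N^{-\kappa/4}$ with
$t\le\tau\wedge T$ forces $|z|>\frac12N^{-\kappa/4}$ on a subset of
$[0,\tau\wedge T]\times\RR^d$ of measure $N^{-C}$. These exponents do not depend
on $q$. Markov's inequality and \eqref{zq} with $q$ large show that
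\begin{equation}\label{zsup}
\tau>0\quad\text{and}\quad\sup_{t\le\tau\wedge T}\norm{z_t}_\infty\le N^{-\kappa/4}
\end{equation}
with probability at least $1-\frac12N^{-\alpha}$. We work on this event, with
$s\le t\le\tau\wedge T$.

\emph{Step 2: the drift.} Split $F^N=\nabla H_{0,\ell}+P_\ell F^N$. The first
kernel is odd, and
$|\nabla g_a(y)-\nabla g_a(y')|\le Ca^{-1}|y-y'|(g_{2a}(y)+g_{2a}(y'))$.
Symmetrization and \eqref{near} give
\[
\Big|\iint\nabla g_a(x-y)\cdot\nabla H_{0,\ell}(y-y')\,\mu_s(dy)\mu_s(dy')\Big|
\le Ca^{-1}\ell^\kappa P_{2a}\mu_s(x).
\]
With $a=\ell+t-s$, this part contributes $O(\ell^\kappa\log N)$ to \eqref{mild}
in $L^1\cap L^\infty$.

For the second kernel put $V_s=\frac N{N-1}F^N*P_\ell\mu_s$. By \eqref{pot},
$V_s$ and $v_s$ are bounded in $C^{1/2}$, and
$V_s-v_s=F^N*w_s+O(\ell^{1/4})$ uniformly. Also
$|P_\ell(V_s\mu_s)-V_sP_\ell\mu_s|\le C\ell^{1/4}P_{2\ell}\mu_s$, and likewise
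for $v_s\rho_s$. Therefore
\begin{equation}\label{lin}
w_t=z_t+r_t-\int_0^t\nabla\cdot P_{t-s}
\big(V_sw_s+(F^N*w_s)P_\ell\rho_s\big)\,ds,
\end{equation}
where $\norm{r_t}_1+\norm{r_t}_\infty\le C\ell^\kappa\log N$.

\emph{Step 3: conclusion.} Since $\norm{w_s}_1+\norm{w_s}_\infty\le C$, identity
\eqref{lin} gives $\norm{z_t}_1\le C$. With \eqref{zsup} we get
$\norm{z_t}_{3/2}\le CN^{-\kappa/12}$. Apply \eqref{pot} and Gronwall's lemma to
$\norm{w_t}_{3/2}+\norm{w_t}_\infty$ in \eqref{lin}. For large $N$,
\[
\norm{w_t}_\infty\le C(N^{-\kappa/12}+\ell^\kappa\log N)\le1 .
\]
Thus $\norm{P_\ell\mu_t}_\infty\le R+1$ on $[0,\tau\wedge T]$, which means that
$\tau>T$. The proof for $\bar\tau$ is the same with $V=v$, without the terms
involving $H_{0,\ell}$ and $F^N*w$.
\end{proof}

\subsection{Decoupling of tagged particles}

For $1\le k\le N^{\kappa/2}$ define $u=(u_1,\dots,u_N)$ by
\[
u_i^s=b_i^s\quad(i\le k),\qquad
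u_j^s=\frac1{N-1}\sum_{i\le k}F^N(X_j^s-X_i^s)\quad(j>k).
\]
For fixed $N$ this process is bounded. Let $\QQ_k$ be the Girsanov measure under
which $\widetilde B=B+\sigma^{-1}\int u\,ds$ is a Brownian motion on $[0,T]$. Under
$\QQ_k$ we have $X_i=X_i^0+\sigma\widetilde B_i$ for $i\le k$, and the other
particles solve a closed system with Lipschitz coefficients. So $X_1,\dots,X_k$
are independent of each other and of $(X_j)_{j>k}$.

Let $\QQ'$ be the measure obtained by shifting only $B_1$, by
$\sigma^{-1}\int b_1\,ds$. Under $\QQ'$ the particle $X_1$ is free and independent
of $(Y_j)_{j\ge2}$, whose law is unchanged. Set
\[
\Lambda_k=\int_0^Ts^{-\kappa/2}|u^s|^2\one_{\{\mu_s\text{ admissible}\}}\,ds,
\qquad\Lambda_k^\tau=\int_0^{\tau\wedge T}|u^s|^2ds\le C\Lambda_k .
\]

\begin{proposition}[Decoupling]\label{prop:dec}
For every $\lambda>0$,
\begin{equation}\label{expL}
\EE_{\QQ_k}e^{\lambda\Lambda_k}\le e^{C_\lambda k},\qquad
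\EE e^{\lambda\Lambda_k^\tau}\le e^{C_\lambda k}.
\end{equation}
For $q>1$ and every functional $\xi\ge0$ of the processes on $[0,T]$,
\begin{equation}\label{transfer}
\EE[\xi;\tau>T]\le e^{C_qk}\,\EE_{\QQ_k}[\xi^q;\tau>T]^{1/q},\qquad
\EE[\xi;\tau>T]\le C_q\,\EE_{\QQ'}[\xi^q]^{1/q}.
\end{equation}
\end{proposition}
\begin{proof}
Let $G(x)=(|x|+\eps)^{\kappa-d}$ and suppose that $\mu_s$ is admissible. The
Cauchy--Schwarz inequality and \eqref{morrey} with $a=d-2+\kappa$ give
$|b_i^s|^2\le\frac CN\sum_{j\ne i}G(X_i^s-X_j^s)$. By \eqref{ell},
$|F^N|^2\le C\eps^{2-d-\kappa}G\le CN^{1-\kappa}G$, so
$|u_j^s|^2\le\frac CN\sum_{i\le k}G(X_i^s-X_j^s)$ for $j>k$. The measure
$\mu_s'=\frac1N\sum_{j>k}\delta_{X_j^s}$ is admissible whenever $\mu_s$ is. Hence
\[
|u^s|^2\one_{\{\mu_s\text{ admissible}\}}\le C\sum_{i=0}^kf_i^s,
\]
where
\[
f_0^s=\frac1N\sum_{i,j\le k,\ i\ne j}G(X_i^s-X_j^s),\qquad
f_i^s=G*\mu'_s(X_i^s)\,\one_{\{\mu'_s\text{ admissible}\}}\quad(1\le i\le k).
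\]
Work under $\QQ_k$, conditionally on $(X_j)_{j>k}$, and let $\mathcal F_t$ be the
filtration of $X_1,\dots,X_k$. We claim that for $0\le i\le k$,
\begin{equation}\label{kato}
\EE_{\QQ_k}[f_i^{t+a}\mid\mathcal F_t]\le Ca^{\kappa-1},\qquad0\le t<t+a\le T.
\end{equation}
Indeed $P_aG(x)\le C(|x|+\eps+\sqrt a)^{\kappa-d}$. For $i\ge1$, \eqref{morrey}
bounds the left side by $C(\eps+\sqrt a)^{3\kappa-2}$. For $i=0$ it is at most
$Ck^2N^{-1}\eps^{2-d-\kappa}a^{\kappa-1}$. Both bounds imply \eqref{kato}.

Now follow Khasminskii's argument: expand the exponential, condition
successively, and use $s_j\ge s_j-s_{j-1}$, with $s_0=0$. This gives
\[
\EE_{\QQ_k}\exp\Big(\lambda\int_0^Ts^{-\kappa/2}f_i^s\,ds\Big)
\le\sum_{l\ge0}(C\lambda)^l\int_{0<s_1<\dots<s_l<T}
\prod_{j=1}^l(s_j-s_{j-1})^{\frac\kappa2-1}\,ds
\le\sum_{l\ge0}\frac{(C'\lambda)^l}{\Gamma(1+l\kappa/2)},
\]
which is finite. The processes $f_1,\dots,f_k$ are conditionally independent.
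Separating $f_0$ by the Cauchy--Schwarz inequality proves the first bound in
\eqref{expL}.

Up to time $\tau\wedge T$, the density $d\PP/d\QQ_k$ is the stochastic
exponential of $\sigma^{-1}\int u\cdot d\widetilde B$. By \eqref{expm} its $q$-th
moment under $\QQ_k$ is at most $e^{C_qk}$. H\"older's inequality gives the second
bound in \eqref{expL} and the first in \eqref{transfer}. Up to the same time,
$d\PP/d\QQ'$ equals
$L=\exp(\sigma^{-1}\int b_1\cdot dB_1+\frac1{2\sigma^2}\int|b_1|^2ds)$. By
\eqref{expm} and \eqref{expL} with $k=1$, we have
$\EE_{\QQ'}L^q=\EE L^{q-1}\le C_q$. The last bound follows.
\end{proof}

\subsection{The error estimate on mean-field trajectories}

This subsection is not needed for Theorem \ref{thm1}. Here $d\in\{2,3\}$ and
$p=5/2$. We first show that integration along a Brownian path gains one
derivative.

\begin{lem}\label{lem:LZ}
Let $X=X^0+\sigma B$, where $X^0$ is independent of $B$ and has density at most
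$R$. Let $\phi_s(x)$ be a deterministic measurable scalar function, bounded in
$C_b^2(\RR^d)$ uniformly in $s$, and put $A^t=\int_0^t\nabla\phi_s(X^s)\,ds$. Then
for $t\le T$,
\[
\EE|A^t|^p+\EE\,\Psi(A)^{p/2}+h^{-p/2}\,\EE\Big|\sum_n\Dn X\cdot\Dn A\Big|^p
\le C\int_0^T\norm{\phi_s}_p^p\,ds,
\]
where $C$ does not depend on the $C_b^2$ bound.
\end{lem}
\begin{proof}
Write $I$ for the integral on the right. Averaging $\phi$ over dyadic time
intervals does not increase $I$, and the resulting $A^t$ converge on every
continuous path. By Fatou's lemma we may assume that $\phi$ is piecewise constant
in time. The law of $X$ is at most $R\,\WW$, where $\WW$ is the $\sigma$-finite
law of the same process started from Lebesgue measure. So it suffices to work
under $\WW$, which is invariant under $X\mapsto X^{T-\cdot}$.

Let $\cM^t=\int_0^t\phi_s(X^s)\,dX^s$, and let $\cM_*^t$ be the backward It\^o
integral, defined with right endpoints. Then $\cM_*-\cM=\sigma^2A$. Apply the BDG
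inequality for each starting point and integrate over that point:
\begin{equation}\label{bdg}
\norm{\cM^t-\cM^r}_{L^p(\WW)}^p\le C(t-r)^{\frac p2-1}\int_r^t\norm{\phi_s}_p^p\,ds .
\end{equation}
Since $\Psi(\cM)^{p/2}\le M^{p/2-1}\sum_n|\Dn\cM|^p$, both $|\cM^t|^p$ and
$\Psi(\cM)^{p/2}$ have $\WW$-integral at most $CI$. Next, It\^o's product formula
gives
\begin{equation}\label{prod}
\sum_n\Dn X\cdot\Dn\cM-d\sigma^2\int_0^T\phi_s(X^s)\,ds
=\int_0^T\big(\phi_s(X^s)\Ds X+\Ds\cM\big)\cdot dX^s .
\end{equation}
Integrating first over the starting point, we find
$\norm{\phi_s(X^s)\Ds X}_{L^p(\WW)}^p\le Ch^{p/2}\norm{\phi_s}_p^p$. With
\eqref{bdg} and the BDG inequality, the $L^p(\WW)$ norm of \eqref{prod} is at
most $Ch^{1/2}I^{1/p}$.

Time reversal preserves the grid. It turns the increments of $X$ and $\cM_*$ into
minus the increments of the reversed path and of its forward integral. So all
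three bounds hold for $\cM_*$, with the same term
$d\sigma^2\int_0^T\phi_s(X^s)\,ds$ in the third. This term cancels in
$\cM_*-\cM$.
\end{proof}

\begin{proposition}[Comparison]\label{prop:cmp}
For $d\in\{2,3\}$ and all $M\ge1$,
\[
\EE|\Psi(X_1)-\Psi(Y_1)|\le C\sqrt{h/N}.
\]
\end{proposition}
\begin{proof}
Put $D_i=X_i-Y_i$, $\Omega_0=\{\tau\wedge\bar\tau>T\}$ and
$\norm\xi_{\Omega_0}=\EE[|\xi|^2;\Omega_0]^{1/2}$. Let $\mu'$ and $\bar\mu'$ be
$\mu$ and $\bar\mu$ with the atom of the first particle removed. Define
\[
\phi_t=H_{0,2\ell}*(\mu_t'-\rho_t),\qquad
\bar\phi_t=H_{2\ell,1}*(\bar\mu'_t-\rho_t),\qquad
A^t=\int_0^t\nabla(\phi_s+\bar\phi_s)(X_1^s)\,ds .
\]
Since $b_1=F^N*\mu(X_1)+b_1/N$, the splitting \eqref{scales} gives
$D_1^t=A^t+\int_0^ta^s\,ds$, where
\begin{align*}
a={}&v(X_1)-v(Y_1)+\tfrac1Nb_1+\tfrac1N\nabla H_{2\ell,1}(D_1)\\
&+P_1F^N*(\bar\mu-\rho)(X_1)+P_{2\ell}F^N*(\mu-\bar\mu)(X_1).
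\end{align*}

\emph{Step 1: the term $A$.} If $\mu'_t$ is admissible and $s\le2\ell$, then
$g_s\le(2\ell/s)^{d/2}g_{2\ell}$ gives
$\norm{P_s\mu_t'}_p\le\norm{P_s\mu'_t}_\infty^{3/5}\le C(\ell/s)^{9/10}$. Hence
$\norm{\phi_t}_p\le C\ell\le CN^{-1/2}$, where we used $d\le3$ and
$\kappa\le1/4$. Similarly $\norm{H_{2\ell,1}}_p\le C\int_0^1s^{-9/10}ds$, so
$\EE\norm{\bar\phi_t}_p^p\le CN^{-p/2}$ by \eqref{iid}.

Apply Lemma \ref{lem:LZ} to $\phi_t\one_{\{\mu_t'\text{ admissible}\}}$ under
$\QQ_1$, conditionally on $(X_j)_{j\ge2}$. Apply it to $\bar\phi$ under $\QQ'$,
conditionally on $(Y_j)_{j\ge2}$. Then \eqref{transfer} with $q=5/4$ gives
\begin{equation}\label{Aest}
\norm{A^t}_{\Omega_0}+\norm{\Psi(A)^{1/2}}_{\Omega_0}
+h^{-1/2}\Big\|\sum_n\Dn X_1\cdot\Dn A\Big\|_{\Omega_0}\le CN^{-1/2}.
\end{equation}

\emph{Step 2: the term $a$.} We have
$\norm{\nabla^2H_{2\ell,1}}_\infty\le C\ell^{-d/2}\le CN$, so
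$\frac1N|\nabla H_{2\ell,1}(D_1)|\le C|D_1|$. Since $F\in L^1+L^p$, we have
$\norm{P_{1/2}F^N}_p\le C$. As $P_{1/2}$ maps $L^p$ into $L^\infty$, \eqref{iid}
gives
\begin{equation}\label{low}
\EE\norm{P_1F^N*(\pi_k-\pi)}_\infty^2\le C/k,
\end{equation}
which applies to $\bar\mu_t-\rho_t$ with $k=N$.

For the last term of $a$ we use Loeper's inequality \cite{Loeper}: probability
densities $f_0,f_1$ with finite second moments satisfy
\[
\norm{F*(f_0-f_1)}_2^2\le\max(\norm{f_0}_\infty,\norm{f_1}_\infty)\,W_2(f_0,f_1)^2,
\]
where $W_2$ is the quadratic Wasserstein distance. Let
$f=F^N*P_\ell(\mu_t-\bar\mu_t)$. Convolution does not increase $W_2$, so on
$\Omega_0$,
\[
\frac1N\sum_i|P_\ell f(X_i^t)|^2\le\int|f|^2P_\ell\mu_t\,dx
\le(R+2)^2\,\frac1N\sum_i|D_i^t|^2 .
\]
The event $\Omega_0$ is symmetric in the particles, so
$\norm{P_\ell f(X_1^t)}_{\Omega_0}\le C\norm{D_1^t}_{\Omega_0}$. With Lemma
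\ref{lem:pde}(iii) we obtain
\[
\norm{a^t}_{\Omega_0}\le Ct^{-1/4}\norm{D_1^t}_{\Omega_0}+CN^{-1/2}
+N^{-1}\norm{b_1^t}_{\Omega_0}.
\]
By \eqref{expL}, $\int_0^T\norm{b_1^t}_{\Omega_0}^2dt\le C$. Now \eqref{Aest} and
Gronwall's lemma give $\norm{D_1^t}_{\Omega_0}\le CN^{-1/2}$, and therefore
\begin{equation}\label{aest}
\EE\Big[\sum_n\Big|\int_{t_n}^{t_{n+1}}a^s\,ds\Big|^2;\Omega_0\Big]
\le h\int_0^T\norm{a^t}_{\Omega_0}^2dt\le\frac{Ch}N .
\end{equation}

\emph{Step 3: conclusion.} Write
$\Psi(X_1)-\Psi(Y_1)=2\sum_n\Dn X_1\cdot\Dn D_1-\Psi(D_1)$. Since
$\EE[\Psi(X_1);\Omega_0]\le C$, estimates \eqref{Aest} and \eqref{aest} bound the
first term by $C\sqrt{h/N}$ in $L^1(\Omega_0)$. They also give
$\EE[\Psi(D_1);\Omega_0]\le C/N$. On the other hand,
$\Psi(D_1)\le h\int_0^T|b_1^t-v_t(Y_1^t)|^2dt$ gives the bound $Ch$. The smaller
of the two is at most $C\sqrt{h/N}$.

Finally, $\Psi(D_1)\le N^Ch$ always, so $\Psi(X_1)-\Psi(Y_1)$ has $L^2(\PP)$ norm
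at most $N^C\sqrt h$. Proposition \ref{prop:tau} with a large $\alpha$ disposes
of $\Omega_0^c$.
\end{proof}

\section{Parameter estimation and the proofs of the main theorems}\label{sec3}

\subsection{The quadratic variation estimator}

\begin{proposition}\label{prop:rem}
For $d\ge2$, $\lambda>0$ and $1\le k\le N^{\kappa/2}$,
\[
\EE\Big[\exp\Big(\frac\lambda h\Big|\sum_{i\le k}\cR_i\Big|\Big);\tau>T\Big]
\le e^{C_\lambda k}.
\]
\end{proposition}
\begin{proof}
Since $\lambda$ is arbitrary, H\"older's inequality lets us treat finitely many
summands separately. The martingale $\sum_{i\le k}\cM_i$ in \eqref{split},
stopped at $\tau$, has bracket at most $h^2\Lambda_k^\tau$. It is handled by
\eqref{expm} and \eqref{expL}.

For $\sum_{i\le k}S_i$ we may work under $\QQ_k$, by \eqref{transfer}. Condition
on all the initial positions and on $(X_j)_{j>k}$. Then
$W=(X_i-X_i^0)_{i\le k}$ is $\sigma$ times a Brownian motion in $\RR^{dk}$, and
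\[
f^s:=(b_i^s)_{i\le k}\,\one_{\{\mu_s\text{ admissible}\}}
\]
is a bounded function of $(s,W^s)$. Put
$\bar f^r=\int_r^{\underline r+h}f^s\,ds$. On $\{\tau>T\}$, integration by parts
on each observation interval gives
\[
\sum_{i\le k}S_i=\int_0^Tf^s\cdot\Ds W\,ds=\int_0^T\bar f^r\cdot dW^r .
\]
The last integral is defined pathwise, because $\bar f$ is piecewise Lipschitz.
Since $\int_{\us}^sr^{-\kappa/2}dr\le Chs^{-\kappa/2}$,
\begin{equation}\label{fbar}
\int_0^Tr^{-\kappa/2}|\bar f^r|^2dr\le Ch^2\Lambda_k .
\end{equation}

Read backward from $T$, the process $W$ is a Brownian bridge to the origin. So
the increments of $\widehat W^r=W^r-\int_0^rW^s\,ds/s$, read backward, form
$\sigma$ times a Brownian motion for the backward filtration generated by
$(W^s)_{s\ge r}$. The process $\bar f$ is adapted to this filtration. Write
\[
\int_0^T\bar f^r\cdot dW^r=\int_0^T\bar f^r\cdot d\widehat W^r
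+\int_0^T\bar f^r\cdot\frac{W^r}r\,dr .
\]
The first term is a martingale in reversed time. By \eqref{fbar} its bracket is
at most $Ch^2\Lambda_k$, so \eqref{expm} and \eqref{expL} apply again. For the
second term and any $\eta>0$,
\[
\frac\lambda h\Big|\int_0^T\bar f^r\cdot\frac{W^r}r\,dr\Big|
\le\frac{C\lambda^2}\eta\Lambda_k+\eta\int_0^Tr^{\frac\kappa2-1}\frac{|W^r|^2}r\,dr .
\]
The weight $r^{\kappa/2-1}$ is integrable, and
$|W^r|^2/(\sigma^2r)\sim\chi^2(dk)$. By Jensen's inequality, twice the last term
has exponential moment at most $e^{Ck}$ for a small fixed $\eta$. The
Cauchy--Schwarz inequality and \eqref{expL} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $N$ so large that $\PP(\tau\le T)\le\frac12N^{-\alpha}$. Put $J=dKM$. By
\eqref{split},
\[
\frac J\nu(\widehat\nu-\nu)=\Sigma+\Xi,\qquad\Sigma+J\sim\chi^2(J),\qquad
\Xi=\frac1{2\nu h}\sum_{i\le K}\cR_i .
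\]
For $|s|\le11/40$ one has
\begin{equation}\label{chi}
\log\EE e^{s\Sigma}=J\big(-s-\tfrac12\log(1-2s)\big)\le\tfrac53Js^2 .
\end{equation}

Suppose first that $K\le N^{\kappa/2}$, and let $|t|\le1/4$. By Jensen's
inequality and Proposition \ref{prop:rem},
\[
\EE[e^{11|t\Xi|};\tau>T]\le\EE[e^{11|\Xi|/4};\tau>T]^{4|t|}\le e^{C|t|K}.
\]
H\"older's inequality with exponents $11/10$ and $11$ gives
$\EE[e^{t(\Sigma+\Xi)};\tau>T]\le e^{2Jt^2+C_1|t|K}$. Taking $t=\pm\gamma/4$, we
get
\[
\PP\big(|\Sigma+\Xi|>J\gamma+C_1K,\ \tau>T\big)\le2e^{-J\gamma^2/8}.
\]
Since $K/J=h/(dT)$, this proves \eqref{main1}.

Now suppose that $K>k:=\lfloor N^{\kappa/2}\rfloor$. The average of
$\cR_1,\dots,\cR_K$ is the mean of the averages over subsets of size $k$. By
convexity, exchangeability and Proposition \ref{prop:rem},
\[
\EE\Big[\exp\Big(\frac k{Kh}\Big|\sum_{i\le K}\cR_i\Big|\Big);\tau>T\Big]\le e^{Ck}.
\]
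So $|\widehat\nu-\nu_{K,N}|\le Ch$ outside an event of probability
$\frac12N^{-\alpha}+e^{-k}\le N^{-\alpha}$. Finally, \eqref{chi} with
$s=\pm\gamma/4$ gives $\PP(|\Sigma|>J\gamma)\le2e^{-J\gamma^2/8}$.
\end{proof}

\subsection{The bias and its correction}

For the rest of this section $d\in\{2,3\}$. Define the conditional mean-field
bias
\[
\beta=\frac1{2dKT}\sum_{i\le K}\EE[\Psi(Y_i)\mid X_i^0]-\nu .
\]

\begin{proposition}\label{prop:bias}
We have
\begin{equation}\label{expand}
\EE|\widehat\nu-\nu_{K,N}-\beta|\le C\big(hK^{-1/2}+\sqrt{h/N}\big).
\end{equation}
If $\chi=1$, then for each $\nu>0$ and each bounded density $\rho_0$ there is
$c>0$, depending also on $\rho_0$, such that $\EE\widehat\nu-\nu\ge ch$ whenever
$h\le c$ and $Nh\ge1/c$.
\end{proposition}
\begin{proof}
Omit the index $i$ and let $\bar\cR=\Psi(Y)-\sigma^2\Psi(B)$. With integrals over
$[t_n,t_{n+1}]$,
\begin{align*}
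\bar\cR={}&\sum_n\Big|\int v_s(Y^s)\,ds\Big|^2
+2\sigma\sum_n\Dn B\cdot\int v_s(Y^{t_n})\,ds\\
&+2\sigma\sum_n\Dn B\cdot\int\big(v_s(Y^s)-v_s(Y^{t_n})\big)ds .
\end{align*}
The first sum is at most $Ch$. The second is a martingale with variance at most
$CMh^3$. By Lemma \ref{lem:pde}(iii), the third has $L^2$ norm at most
$Ch\int_0^Ts^{-1/4}ds$. Thus $\EE\bar\cR^2\le Ch^2$. The variables
$\bar\cR_i-\EE[\bar\cR_i\mid X_i^0]$ are independent and centered, so their
average has $L^2$ norm at most $ChK^{-1/2}$. Proposition \ref{prop:cmp} now gives
\eqref{expand}.

For the second claim, the first sum is nonnegative and the second is centered. In
the third we expand
\[
v_s(Y^s)-v_s(Y^{t_n})=\sigma\nabla v_s(Y^{t_n})\Ds B
+O\big(s^{-1/4}(h+|\Ds Y|^{3/2})\big).
\]
Take expectations, and use the H\"older bound on $\nabla v_s$ once more to replace
$Y^{t_n}$ by $Y^s$. This gives
\[
\EE\bar\cR\ge2\sigma^2\int_0^T(s-\us)\int\rho_s\,\nabla\cdot v_s\,dx\,ds-Ch^{5/4}.
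\]
If $\chi=1$, then
$\nabla\cdot v_s=\psi_\eps*\rho_s=\rho_s+O(s^{-1/4}\eps^{1/2})$. As $v$ is
bounded, a fixed ball carries half the mass of $\rho_s$ for all $s\le T$ and all
$N$. So $\norm{\rho_s}_2$ is bounded below. By Proposition \ref{prop:cmp},
\[
\EE\widehat\nu-\nu\ge h\big(c_1-Ch^{1/4}-C\eps^{1/2}-C(Nh)^{-1/2}\big)
\]
with $c_1>0$, and the claim follows.
\end{proof}

\begin{proposition}[Stability]\label{prop:stab}
Let $h\le\min(1,T^2)$. There is a random variable $\xi\ge0$ with
$\EE\xi\le Ch^{5/8}K^{-1/2}$ such that
\[
|\Phi(\theta)-\theta-\beta|\le Ch^{1/2}|\theta-\nu|+\xi
\qquad\text{for all }\theta\in[\nu_-/2,2\nu_+].
\]
\end{proposition}
\begin{proof}
Fix the data and $\theta$. Let $v'=\Pi(F^N*\rho')$, $w=\rho'-\rho$ and $e=v'-v$.
Write $\norm\cdot$ for the $L^2$ norm under $\EE_0$, and put
$\eta_t=\norm{e_t(Z^t)}$.

\emph{Step 1: the velocity.} Let
$\norm f_\sharp=\norm f_2+\norm{P_1F^N*f}_\infty$. The Fourier transform of
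$P_1F^N$ is bounded by $|\omega|^{-1}e^{-\nu|\omega|^2}$, and
$|e^{-\theta s|\omega|^2}-e^{-\nu s|\omega|^2}|
\le|\theta-\nu|s|\omega|^2e^{-\nu_-s|\omega|^2/2}$. Plancherel's theorem gives,
for $s\le T$,
\begin{gather*}
\norm{\nabla e^{\theta s\Delta}f}_\sharp\le Cs^{-1/2}\norm f_2,\\
\norm{(e^{\theta s\Delta}-P_s)f}_\sharp
+s^{1/2}\norm{\nabla(e^{\theta s\Delta}-P_s)f}_\sharp\le C|\theta-\nu|\norm f_2 .
\end{gather*}
Since $\Pi v=v$ and $\Pi$ is $1$-Lipschitz with bounded range,
\begin{equation}\label{e}
|e_t|\le\min\{C,|\nabla H_{0,1}*w_t|\}+\norm{w_t}_\sharp,\qquad
\norm{\nabla H_{0,1}*w_t}_2\le C\norm{w_t}_2 .
\end{equation}
Hence $\rho'v'-\rho v=wv'+\rho e$ has $L^2$ norm at most $C\norm w_\sharp$.
Subtracting the two Duhamel formulas, we get
\[
\norm{w_t}_\sharp\le\zeta_t+C|\theta-\nu|+C\int_0^t(t-s)^{-1/2}\norm{w_s}_\sharp\,ds,
\]
where
\[
\zeta_t=\norm{e^{\nu_-t\Delta/2}(\mu^K-\rho_0)}_2+\norm{P_1F^N*(\mu^K-\rho_0)}_\infty .
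\]
The function $\norm{w_t}_\sharp$ is integrable, because the Gaussian upper bound
for diffusions with bounded drift gives $\norm{\rho_t'}_2\le Ct^{-d/4}$. So
Gronwall's lemma applies. Writing $\rho'=\rho+w$ and using \eqref{e}, we also have
\[
\eta_t^2\le C\big(\norm{w_t}_\sharp^2+\norm{\nabla H_{0,1}*w_t}_2^2
+\norm{\nabla H_{0,1}*w_t}_2\norm{w_t}_2\big)\le C\norm{w_t}_\sharp^2 .
\]
Let $\bar\zeta_t=\zeta_t+\int_0^t(t-s)^{-1/2}\zeta_s\,ds$, which does not depend
on $\theta$. By \eqref{iid} and \eqref{low},
\begin{equation}\label{eta}
\eta_t\le C(|\theta-\nu|+\bar\zeta_t),\qquad\EE\bar\zeta_t\le CK^{-1/2}t^{-3/4}.
\end{equation}

\emph{Step 2: coupling.} Let $Y$ solve $dY=v_t(Y)\,dt+\sigma\,dB$ with the same
initial point and Brownian motion as $Z$. Then $\beta=\EE_0\Psi(Y)/(2dT)-\nu$. Put
$D=Z-Y$ and $\bar\eta=|\theta-\nu|+\int_0^T\eta_t\,dt$. Lemma \ref{lem:pde}(iii)
and Gronwall's lemma give $\norm{D^t}\le C\bar\eta$ and
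$\int_0^T\norm{v_t'(Z^t)-v_t(Y^t)}\,dt\le C\bar\eta$. Since
$\int_t^{t+h}s^{-1/4}ds\le Ch^{3/4}$, it follows that
\begin{equation}\label{DD}
\int_0^Ts^{-1/4}\norm{\Ds D}\,ds\le Ch^{1/2}|\theta-\nu|+Ch^{3/4}\bar\eta .
\end{equation}
By It\^o's formula,
$dT\,(\Phi(\theta)-\theta-\beta)=\int_0^T(I_1^s+I_2^s+I_3^s)\,ds$, where
\begin{gather*}
I_1^s=\EE_0[v_s(Z^s)\cdot\Ds D],\qquad
I_2^s=\EE_0[(v_s(Z^s)-v_s(Y^s))\cdot\Ds Y],\\
I_3^s=\EE_0[e_s(Z^s)\cdot\Ds Z].
\end{gather*}
The integral of $|I_1^s|$ is controlled by \eqref{DD}. For $I_2^s$, let
$\mathsf G^r=\int_0^1\nabla v_s(Y^r+yD^r)\,dy$ and write
\[
v_s(Z^s)-v_s(Y^s)=\mathsf G^s\Ds D+(\mathsf G^s-\mathsf G^{\us})D^{\us}
+\mathsf G^{\us}D^{\us}.
\]
Here $|\mathsf G^s-\mathsf G^{\us}|\le Cs^{-1/4}(|\Ds Y|+|\Ds Z|)^{1/2}$. The last
summand is determined at time $\us$, and the conditional mean of $\Ds Y$ at that
time is $O(h)$. Hence
\begin{equation}\label{I2}
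|I_2^s|\le Cs^{-1/4}\big(h^{1/2}\norm{\Ds D}+h^{3/4}\bar\eta\big).
\end{equation}

\emph{Step 3: the term $I_3$.} We always have $|I_3^s|\le Ch^{1/2}\eta_s$. For
$s\ge\sqrt h$ we can do better. Put $r=s-\sqrt h\le\us$, and let $L$ be the
Girsanov density that removes the drift of $Z$ on $[r,s]$. This drift is bounded,
so $\EE_0|L-1|^4\le Ch$. Under the new measure, the Brownian bridge formula shows
that the conditional mean of $\Ds Z$ given $(Z^r,Z^s)$ is
$h^{-1/2}(s-\us)(Z^s-Z^r)$. Therefore
\[
I_3^s=\EE_0\Big[e_s(Z^s)\cdot\Big((1-L)\Ds Z
+L\,\frac{s-\us}{\sqrt h}(Z^s-Z^r)\Big)\Big].
\]
Both terms in the inner bracket have $L^2$ norm at most $Ch^{3/4}$, so
$|I_3^s|\le Ch^{3/4}\eta_s$. Combining this with \eqref{eta}, \eqref{DD} and
\eqref{I2}, we obtain the asserted inequality with
\[
\xi=Ch^{3/4}\int_0^T\bar\zeta_t\,dt+Ch^{1/2}\int_0^{\sqrt h}\bar\zeta_t\,dt .
\]
By \eqref{eta}, $\EE\xi\le Ch^{5/8}K^{-1/2}$.
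\end{proof}

\subsection{Optimality of the corrected estimator}

\begin{proof}[Proof of Theorem \ref{thm2}]
\emph{Upper bound.} Let $\xi'=\xi+|\widehat\nu-\nu_{K,N}-\beta|$. By Proposition
\ref{prop:stab}, for every $\theta$ in the search interval,
\[
\big|\Phi(\theta)-\widehat\nu-(\theta-\nu_{K,N})\big|\le C_2h^{1/2}|\theta-\nu|+\xi'.
\]
Choose $h_0\le\min(1,T^2)$ with $C_2h_0^{1/2}\le1/2$. Let $\theta_*$ be the
projection of $\nu_{K,N}$ onto the search interval. Apply the last inequality at
$\widetilde\nu$ and at $\theta_*$, and use the minimality in \eqref{est2}. This
gives
\[
|\widetilde\nu-\nu_{K,N}|\le2|\theta_*-\nu_{K,N}|+Ch^{1/2}|\nu_{K,N}-\nu|+4\xi'.
\]
We have $|\theta_*-\nu_{K,N}|\le|\nu_{K,N}-\nu|$, and the left side vanishes
unless $|\nu_{K,N}-\nu|\ge\nu_-/2$. So it is at most $C|\nu_{K,N}-\nu|^2$. Since
$\EE|\nu_{K,N}-\nu|^2=2\nu^2/(dKM)$, Propositions \ref{prop:bias} and
\ref{prop:stab} yield
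\begin{equation}\label{oracle}
\EE|\widetilde\nu-\nu_{K,N}|\le\frac C{\sqrt{KM}}\Big(h^{1/8}+\sqrt{K/N}\Big).
\end{equation}
This proves the upper bound in \eqref{main2}. With $J=dKM$, the variable
$\sqrt{J/2}\,(\nu_{K,N}/\nu-1)$ has variance one, and its law depends only on
$J$. It converges to $\mathcal N(0,1)$, and its first absolute moment converges
to $\sqrt{2/\pi}$. So \eqref{oracle} also gives the central limit theorem and the
value $(2+o(1))/\sqrt{\pi J}$ for the risk of $\widetilde\nu$.

\emph{Lower bound.} Fix $N,K,M$, and let $\rho_0$ be uniform on a ball whose
radius tends to infinity. By Lemma \ref{lem:pde}(ii), eventually
$(\nu,\rho_0)\in\Theta_N$ for all $\nu\in[\nu_-,\nu_+]$. By Girsanov's theorem,
the relative entropy of $N$ free particles with respect to \eqref{sys} is at most
\[
\frac N{4\nu}\int_0^T\EE^{\rm free}|F^N(X_1^t-X_2^t)|^2dt .
\]
This tends to zero uniformly in $\nu$. Indeed $F^N$ is bounded and vanishes at
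infinity, while the density of $X_1^t-X_2^t$ is at most $\norm{\rho_0}_\infty$. By
Pinsker's inequality, the total variation distance tends to zero as well.

We may assume that $\check\nu$ takes values in $[\nu_-,\nu_+]$, so the loss is
bounded. For free particles the initial positions are independent of the
increments, and their law does not involve $\nu$. As the loss is convex, they can
be averaged out. Hence the minimax risk in \eqref{main2} is at least $r_J$, the
minimax risk for the same loss given $J$ independent $\mathcal N(0,\nu)$
variables with $\nu\in[\nu_-,\nu_+]$.

In that model the relative entropy between $\nu$ and $\nu'$ is at most
$CJ(\nu-\nu')^2$. Le Cam's two-point bound gives $r_J\ge cJ^{-1/2}$. The Fisher
information of one observation is $1/(2\nu^2)$. So the local asymptotic minimax
theorem \cite[Theorem 8.11]{vdV}, applied at an interior point, gives
$\liminf_{J\to\infty}\sqrt J\,r_J\ge\EE|\mathcal N(0,2)|=2/\sqrt\pi$.
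\end{proof}

\section{Extension to the repulsive kernel without cut-off}\label{sec4}

Let $\chi=1$, and replace $F^N$ in \eqref{sys} by $F*\psi_\eps$ with an arbitrary
$\eps\in[0,1]$. The value $\eps=0$ stands for $F$ itself. Liu and Yang \cite{LY}
proved that the system with $\eps=0$ has a unique global strong solution, without
collisions, if $\rho_0\in L^{2d/(d+2)}$ has finite entropy and finite second
moment. These conditions hold below. The energy and entropy estimates in the proof
are of the kind used in \cite{LY,LL}.

\begin{thm}\label{thm3}
Let $d\ge2$, $\chi=1$ and $\nu,T>0$, and let $\rho_0$ be a bounded density with
finite second moment. For all $\eps\in[0,1]$, $N\ge2$, $1\le K\le N$ and $M\ge1$,
\[
\EE|\widehat\nu-\nu|\le C\Delta t+\nu\sqrt{\frac2{dKM}},
\]
where $C$ depends only on $d,\psi,\nu,T,\norm{\rho_0}_\infty$ and the second
moment.
\end{thm}
\begin{proof}
By \eqref{split} and exchangeability, it suffices to prove $\EE|\cR_1|\le Ch$.
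Since there are no collisions, for fixed $N$ the regularized solution almost
surely coincides on $[0,T]$ with the singular one once $\eps$ is small enough
along a given sequence. By Fatou's lemma we may assume $\eps>0$. The drift is then
smooth, with bounded derivatives of all orders.

Write $F*\psi_\eps=-\nabla U$, where $U$ is the mollified Newtonian potential.
Then $\Delta U\le0$, $U(x)\ge-C(1+|x|)$ and $\EE U(X_1^0-X_2^0)\le C$. The full
drift $b$ is minus the gradient of $\frac1{N-1}\sum_{i<j}U(x_i-x_j)$. Apply
It\^o's formula to this function. For $a=\EE\int_0^T|b_1^s|^2ds$ we get
\[
2a\le\EE U(X_1^0-X_2^0)-\EE U(X_1^T-X_2^T)\le C+C\,\EE|X_1^T|\le C+C\sqrt a .
\]
So $a\le C$ and $\EE|X_1^T|^2\le C$.

Let $f_t$ be the density of the whole configuration. Since $\nabla\cdot b\ge0$,
the entropy identity gives
\[
\nu\int_0^T\!\!\int\frac{|\nabla f_t|^2}{f_t}\,dx\,dt
\le\int f_0\log f_0-\int f_T\log f_T\le CN .
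\]
The last step uses the bound on $\rho_0$ and the second moment at time $T$. By
exchangeability, $b_*^t=b_1^t-\sigma^2\nabla_{x_1}\log f_t(X^t)$ satisfies
$\EE\int_0^T|b_*^t|^2dt\le C$.

By the time reversal theorem for diffusions \cite{HP}, on every $[r_0,T]$ with
$r_0>0$ we have $dX_1^r=b_*^r\,dr+\sigma\,d\widehat B^r$. Here the increments of
$\widehat B$, read backward, form a Brownian motion for the backward filtration
generated by $(X^s)_{s\ge r}$. The bound on $b_*$ allows $r_0\to0$. The process
$\bar b^r=\int_r^{\underline r+h}b_1^s\,ds$ is adapted to this filtration, and
$\EE\int_0^T|\bar b^r|^2dr\le h^2a$. As in Proposition \ref{prop:rem},
\[
S_1=\int_0^T\bar b^r\cdot b_*^r\,dr+\sigma\int_0^T\bar b^r\cdot d\widehat B^r .
\]
The Cauchy--Schwarz inequality and the It\^o isometry give $\EE|S_1|\le Ch$.
Finally $\EE\cM_1^2\le h^2a$, so $\EE|\cR_1|\le Ch$.
\end{proof}

\begin{thebibliography}{99}
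\bibitem{AHPP} C.~Amorino, A.~Heidari, V.~Pilipauskait\.e and M.~Podolskij.
Parameter estimation of discretely observed interacting particle systems.
\emph{Stochastic Process. Appl.}, 163:350--386, 2023.

\bibitem{AMS} C.~Amorino, J.~Ma{\l}ecki and R.~Shevchenko. Drift parameter
estimation for interacting particle systems with singular repulsion.
arXiv:2610.20090, 2026.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential
Equations of Second Order}. Springer, 2001.

\bibitem{GMR} C.~Gouri\'eroux, A.~Monfort and E.~Renault. Indirect inference.
\emph{J. Appl. Econometrics}, 8:S85--S118, 1993.

\bibitem{HRZ} Z.~Hao, M.~R\"ockner and X.~Zhang. Strong convergence of
propagation of chaos for McKean--Vlasov SDEs with singular interactions.
arXiv:2204.07952, 2022.

\bibitem{HP} U.~G. Haussmann and E.~Pardoux. Time reversal of diffusions.
\emph{Ann. Probab.}, 14:1188--1205, 1986.

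\bibitem{Henry} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic
Equations}. Lecture Notes in Math. 840, Springer, 1981.

\bibitem{HLL} H.~Huang, J.-G. Liu and J.~Lu. Learning interacting particle
systems: diffusion parameter estimation for aggregation equations.
\emph{Math. Models Methods Appl. Sci.}, 29:1--29, 2019. arXiv:1802.02267.

\bibitem{JTT} J.-F. Jabir, D.~Talay and M.~Toma\v sevi\'c. Mean-field limit of a
particle approximation of the one-dimensional parabolic--parabolic Keller--Segel
model without smoothing. \emph{Electron. Commun. Probab.}, 23, 2018.

\bibitem{LL} L.~Li and J.-G. Liu. On the propagation of chaos for
three-dimensional Coulomb Brownian particles. arXiv:2611.04495, 2026.

\bibitem{LG} G.~Lindwall and P.~Gerlee. Fast and precise inference on diffusivity
in interacting particle systems. \emph{J. Math. Biol.}, 86:64, 2023.

\bibitem{LY} J.-G. Liu and R.~Yang. Propagation of chaos for large Brownian
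particle system with Coulomb interaction. \emph{Res. Math. Sci.}, 3:40, 2016.

\bibitem{Loeper} G.~Loeper. Uniqueness of the solution to the Vlasov--Poisson
system with bounded density. \emph{J. Math. Pures Appl.}, 86:68--79, 2006.

\bibitem{LZ} T.~J. Lyons and W.~Zheng. A crossing estimate for the canonical
process on a Dirichlet space and a tightness result. \emph{Ast\'erisque},
157--158:249--271, 1988.

\bibitem{ORT} C.~Olivera, A.~Richard and M.~Toma\v sevi\'c. Quantitative
approximation of the Burgers and Keller--Segel equations by moderately
interacting particles. arXiv:2004.03177, 2020.

\bibitem{PZ} G.~A. Pavliotis and A.~Zanoni. Eigenfunction martingale estimators
for interacting particle systems and their mean field limit.
\emph{SIAM J. Appl. Dyn. Syst.}, 21, 2022.

\bibitem{SKP} L.~Sharrock, N.~Kantas and G.~A. Pavliotis. Parameter estimation
for multi-species interacting diffusions. arXiv:2612.30677, 2026.

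\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge
University Press, 1998.
\end{thebibliography}
\end{document}
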